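# The Dependent Broadcast Problem: Circular Arrangement with Repetitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A server broadcasts a periodic sequence over $n$ items. A client arrives at a random time and requests items one after another, following a known Markov chain. The goal is to minimize the expected duration of its session. If every item must appear exactly once per period, this is the directed circular arrangement problem, which has a polylogarithmic approximation. We study the problem when items may be repeated freely.

Let $L$ bound the expected number of requests from any starting item, and let $N=nL$. For every fixed $\varepsilon>0$ we give a randomized $O(N^\varepsilon)$-approximation algorithm whose running time is quasi-polynomial in $N$. We also prove that no such algorithm achieves a factor of $2^{\log^{1-\varepsilon}N}$, unless NP has randomized quasi-polynomial time algorithms. Both bounds extend to finding the shortest sequence of Gauss–Seidel updates that halves the maximum error in a substochastic linear system.

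## 1 Introduction

The subject of this paper is the *dependent broadcast* (DB) problem. A server transmits a periodic sequence of items, one per time slot. A client tunes in at a random time and requests an item. On receiving it, the client either leaves or requests another item, according to a Markov chain known to the server. Clients have no cache. The server wants to minimize the expected time until the client leaves.

A schedule is *flat* if each item occurs exactly once per period. Suppose that no item is requested twice in a row, and give the pair $(u,v)$ a weight equal to the expected number of times $v$ is requested right after $u$. The cost of a flat schedule is then $(n+1)/2$ plus the weighted sum of clockwise distances. This is *directed circular arrangement* (DCA). Liberatore [13] studied DCA for the sake of this application and gave an $\tilde O(\sqrt n)$-approximation. Naor and Schwartz [15] improved the factor to $O(\log n\log\log n)$; see also [4].

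The application does not require flat schedules. For independent requests, repetition is the main tool [1, 2], and an approximation scheme is known [12]. Requests for sets of items have been studied in the pull model [16]. For general Markov clients and unrestricted schedules, we know of no earlier subpolynomial approximation factor and no hardness of approximation result. Any flat schedule is an $n$-approximation.

Repetition can help greatly even when all items are equally popular. Take items $a_i,b_i$ for $i\le n/2$. A client starts at $a_1$ and follows $a_i$ with $b_i$. After $b_i$ it tosses a fair coin and either returns to $a_i$ or moves on to $a_{i+1}$, leaving after the last pair. Each return takes a full period in a flat schedule, so the cost is $\Omega(n^2)$. Repeating each pair $\lceil\log n\rceil$ times before moving on costs $O(n\log n)$.

Two difficulties separate DB from DCA. First, gains of this kind can occur at every time scale, and they multiply. An algorithm that loses a constant whenever the time scale doubles loses a polynomial factor overall. Second, a rarely requested part of the chain may be very expensive to serve. Facts about typical clients therefore say little about the cost.

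The problem also appears in other settings. A good schedule is a short supersequence of a random word, as in DNA synthesis, where particular sources have been analyzed [5, 14]. Broadcasting an item pushes the probability mass waiting there one step forward, as in controlled diffusion [7]. Read backwards, a schedule is a sequence of coordinate updates for the linear system $x=Qx+b$.

## 2 Our Results

Let $L$ bound the expected number of requests from any starting item, and put $N=nL$.

Our main result is a randomized $O(N^\varepsilon)$-approximation algorithm for DB, for every fixed $\varepsilon>0$ (Theorem 13). Its running time is $2^{(\log N)^{O(1/\varepsilon^2)}}$ times a polynomial in the input length. The chain is arbitrary, and the output is compared with schedules of any period.

The factor cannot be made polylogarithmic. Unless NP has randomized quasi-polynomial time algorithms, no quasi-polynomial time algorithm achieves $2^{\log^{1-\varepsilon}N}$, even when $L$ is polynomial in $n$ (Theorem 16). Under this assumption, allowing repetitions makes circular arrangement strictly harder to approximate. Corollary 17 gives both bounds for coordinate updates. We do not obtain polynomial running time, and we do not remove $L$ from the approximation factor.

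The algorithm constructs a *universal word*. This is a single word that serves clients starting anywhere, and that spends few slots on every set of items which some short word serves reliably. Given universal words for short sessions, a linear program can imitate any word on such sessions. We then alternate two steps. If the chain spreads out quickly, enumeration lets us lengthen the sessions by a large factor at a small loss. The parts where it does not spread out are covered by much smaller sets, on which we recurse.

Several ingredients are borrowed. The choice between enumeration and small sets follows the plan of Arora, Barak and Steurer [3]. Lemma 6 is the weak regularity argument of [8, 18]. The small sets come from correlated sampling [10], and the indexing in Lemma 7 is Fenwick's [6]. The hardness proof adapts the reduction from vertex cover to supersequences of two-letter words [17]. It amplifies the gap by composition, as was done for explicitly listed words in [11].

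## 3 Preliminaries

A *chain* on a set $V$ of items is a nonnegative matrix $Q$ with row sums at most 1. The *session* from $v$ is the random word $X=X_1X_2\cdots$ with $X_1=v$. A request $u$ is followed by $w$ with probability $Q(u,w)$, and ends the session with the remaining probability. The chain has *horizon at most $L$* if $\mathbb E_v|X|\le L$ for all $v$.

We write $X\preceq\sigma$ if $X$ is a subsequence of the word $\sigma$, and put
$$\mathrm{fail}_Q(\sigma,v)=\Pr\nolimits_v[X\not\preceq\sigma].$$
The word $\sigma|_S$ keeps only the letters of $\sigma$ that lie in $S$, and $|\sigma|_S$ is its length. The segment $\sigma(s,t]$ consists of letters $s+1,\dots,t$. The principal submatrix of $Q$ on $S$ is $Q[S]$. We put $Q_j=(1-2^{-j})Q$. A session of $Q_j$ is a session of $Q$ cut off at an independent geometric length of mean $2^j$.

An instance of DB consists of a rational chain $Q$ on $n$ items, a distribution $\mu$ of the first request, and an integer bound $L$ on the horizon. A schedule is a word repeated forever. The *access time* of a client is the length of the shortest segment that starts at its arrival and contains $X$ as a subsequence. The cost is the expected access time for a uniformly random arrival in the period.

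Logarithms are to base 2. Throughout,
$$g=\lceil\log N\rceil,\qquad \delta=g^{-2},\qquad \nu=N^{-10}.$$
These values stay fixed in recursive calls, whose chains have at most $n$ items and horizon at most $L$. We assume that $N$ exceeds a constant depending on $\varepsilon$. *Negligible* means $N^{-\omega(1)}$. Exponents written $O(1)$ do not depend on $\varepsilon$.

**Definition 1.** Let $\mathrm{safe}_Q(\sigma)=\{v:\mathrm{fail}_Q(\sigma,v)\le\delta\}$. A word $\pi$ is *complete* for $Q$ if $\mathrm{fail}_Q(\pi,v)\le 1/2$ for all $v$. It is *$\rho$-universal* if it is complete and
$$|\pi|_{\mathrm{safe}_Q(\sigma)}\le\rho|\sigma|\qquad\text{for every word }\sigma .$$

A client that is stuck at the end of a word starts a fresh session from its pending request. Hence a complete word satisfies $\mathrm{fail}_Q(\pi^t,v)\le2^{-t}$. Similarly, $\Pr_v[|X|>t\lceil2L\rceil]\le2^{-t}$.

The *round robin word* lists all items $\lceil 2L\rceil$ times. It is $\lceil2L\rceil$-universal, since a safe item must occur in $\sigma$. Every item is safe for its $g$-th power, so every $\rho$-universal word has length $O(\rho gN)$.

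## 4 An Approximation Algorithm for Dependent Broadcast

We reduce DB to the construction of universal words. The reduction rests on the following lemma, which is proved in Section 5.1.

A session may carry a *mark* $e$, which takes at most $n+1$ values and can be sampled together with the session. For a function $d$ from marks to $[0,1]$, define
$$\mathrm{loss}(\sigma,d)(v)=\mathbb E_v\big[\mathbf 1[X\not\preceq\sigma]\,d(e)\big].$$

**Lemma 1.** *Let $Q$ have horizon at most $L'$, let $J=\lceil\log L'\rceil$, and suppose that $\rho$-universal words for $Q_0,\dots,Q_J$ are given. In polynomial time, with error probability at most $2^{-g^3}$, one can construct a polytope $\mathcal P$, a linear function $\mathrm{cost}(y)$, and affine functions $\mathrm{loss}(y,d)(v)$ with the following properties.*

*(a) For every word $\sigma$ there is a point $y\in\mathcal P$ with $\mathrm{cost}(y)\le2g\rho|\sigma|$ and $\mathrm{loss}(y,d)\le\mathrm{loss}(\sigma,d)+\nu$ for all $d$.*

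*(b) Every $y\in\mathcal P$ can be rounded to a random word $\sigma_y$, whose support can be listed in polynomial time. It satisfies $\mathbb E|\sigma_y|\le g^{O(1)}\mathrm{cost}(y)$ and $\mathbb E\,\mathrm{loss}(\sigma_y,d)\le\mathrm{loss}(y,d)+\nu$ for all $d$.*

Let $A=g^{O(1)}\rho$ be a power of two such that, by (b), $\mathrm{cost}(y)\le2g\rho2^i$ implies $\mathbb E|\sigma_y|\le A2^{i-1}$.

**BROADCAST$(Q,\mu,L)$**

1. Compute $\rho$-universal words for $Q_0,\dots,Q_{\lceil\log L\rceil}$ and apply Lemma 1.
2. For $i=0,\dots,3g$, minimize $\sum_v\mu(v)\,\mathrm{loss}(y,1)(v)$ subject to $\mathrm{cost}(y)\le2g\rho2^i$. Among the words of length at most $A2^i$ in the support of $\sigma_y$, let $\sigma_i$ have the least failure probability under $\mu$. Pad it to length $A2^i$.
3. Let $\sigma_{3g+1}$ list all items, padded to a length that is a power of two and at most $2n$.
4. Interleave, slot by slot, the periodic repetitions of these $3g+2$ words.

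**Theorem 2.** *Given $\rho$-universal words in Step 1, BROADCAST achieves an approximation factor of $g^{O(1)}\rho$.*

*Proof.* A flat schedule costs at most $N$, so it suffices to compare with a schedule of cost $C\le N$. Let $f_i$ be the probability that its access time exceeds $2^i$. Then $\sum_i2^if_i\le2C$ and $f_{3g}\le N^{-2}$.

By averaging, some segment of that schedule of length $2^i$ fails with probability at most $f_i$. Lemma 1 and Markov's inequality give
$$\varphi_i:=\Pr[X\not\preceq\sigma_i]\le2f_i+4\nu .$$

Put $h=2(3g+2)$. If $i\le 3g$ and $X\preceq\sigma_i$, the access time in our schedule is at most $hA2^i$. It is always at most $hn|X|$. The cost is therefore at most
$$h\Big(A+A\sum_{i=1}^{3g}2^i\varphi_{i-1}+n\,\mathbb E\big[|X|\,\mathbf 1[X\not\preceq\sigma_{3g}]\big]\Big).$$
The sum is $O(C)$. The last term is $O(1)$ by Cauchy–Schwarz, because $\mathbb E|X|^2=O(L^2)$ and $\varphi_{3g}=O(N^{-2})$. □

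## 5 Universal Words

### 5.1 A Linear Relaxation

This subsection proves Lemma 1. Let $\pi_j$ be the given universal word for $Q_j$.

A *dyadic interval* is a set of the form $\{a2^j+1,\dots,(a+1)2^j\}$, here with $j\le J$. Let $\mathcal S=(S_0,\dots,S_J)$ be sets of items. A session $X$ is *$r$-covered* by $\mathcal S$ if $\{1,\dots,|X|\}$ can be partitioned into at most $r$ dyadic intervals, where each interval of length $2^j$ has all its requests in $S_j$. Fix $r=g^8$.

**Lemma 3.** *Let $\sigma$ be a word and let $S_j=\mathrm{safe}_{Q_j}(\sigma)$. From any start, the probability that $X\preceq\sigma$ and $X$ is not $r$-covered by $\mathcal S$ is negligible.*

*Proof.* Put $f_j=\mathrm{fail}_{Q_j}(\sigma,\cdot)$. It is nondecreasing in $j$, so $S_0\supseteq S_1\supseteq\cdots$. We may stop the session at a request that does not occur in $\sigma$. Every other item $u$ has $f_0(u)=0$, and its *level* is the largest $j\le J$ with $f_j(u)\le\delta/6$.

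Divide the session into runs from left to right. A run that begins at an item of level $j$ has level $j$. It takes $2^j$ requests, unless the session ends first or the next request lies outside $S_j$. In the latter case the run stops before that request and is called *broken*.

A suffix of a subsequence of $\sigma$ is again a subsequence, so $f_j\ge Q_jf_j$. Thus $(1-2^{-j})^tf_j(X_{1+t})$, taken to be zero after the session ends, is a nonnegative supermartingale. For $t<2^j$ we have $(1-2^{-j})^t\ge1/3$. By the maximal inequality, a run is broken with conditional probability at most $1/2$.

Fix $j<J$. An item $u$ of level $j$ has $f_{j+1}(u)>\delta/6$. Hence the $g2^j$ requests beginning at $u$ fail to be a subsequence of $\sigma$ with probability at least $\delta/6-\exp(-g/2)\ge\delta/12$. Cover the requests of level $j$ greedily by disjoint windows of $g2^j$ requests, each beginning at such a request. The probability that $X\preceq\sigma$ and more than $g^4$ windows are needed is at most $(1-\delta/12)^{g^4}$, which is negligible. For $j=J$, the whole session fits in $g^4$ windows, except with negligible probability.

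Thus, if $X\preceq\sigma$, each level has at most $g^5+1$ unbroken runs, up to a negligible event. By the bound on broken runs and Azuma's inequality, each level then has at most $8g^5$ runs, again up to a negligible event. A run of level $j$ splits into at most $2(J+1)$ dyadic intervals of length at most $2^j$, and all its requests lie in $S_j$. The sets are nested, and $16(J+1)^2g^5\le r$. □

For any $\mathcal S$, define
$$\sigma(\mathcal S)=\big(\pi_0^{g^2}|_{S_0}\;\pi_1^{g^2}|_{S_1}\cdots\pi_J^{g^2}|_{S_J}\big)^{r(J+1)} .$$

**Lemma 4.** *From any start, the probability that $X$ is $r(J+1)$-covered by $\mathcal S$ and $X\not\preceq\sigma(\mathcal S)$ is negligible.*

*Proof.* The geometric cutoff of $Q_j$ is at least $2^j$ with probability at least $1/3$. So the $2^j$ requests beginning at a given index fail to be a subsequence of $\pi_j^{g^2}$ with probability at most $3\cdot2^{-g^2}$. Sum this over all $j$ and all indices, of which there are at most $L$ in expectation. Outside the resulting negligible event, each interval of the cover is served by one repetition in $\sigma(\mathcal S)$. □

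*Proof of Lemma 1.* Sample polynomially many marked sessions from each start. The polytope has variables in $[0,1]$: $x_{j,u}$ for each $j\le J$ and item $u$, $z_X$ for each sample, and $\xi_{X,I}$ for each dyadic $I\subseteq\{1,\dots,|X|\}$. Its constraints are
$$\begin{aligned}
&\textstyle\sum_{I\ni t}\xi_{X,I}\ge z_X &&\text{for all } X \text{ and } t\le|X|,\\
&\textstyle\sum_I\xi_{X,I}\le r\,z_X &&\text{for all } X,\\
&\xi_{X,I}\le x_{j,X_t} &&\text{for all } X,\ |I|=2^j,\ t\in I .
\end{aligned}$$
Let $\mathrm{cost}(y)=\sum_{j,u}|\pi_j|_{\{u\}}\,x_{j,u}$. Let $\mathrm{loss}(y,d)(v)$ be the average of $(1-z_X)d(e)$ over the samples from $v$.

There are $2^{O(ng)}$ choices of $\mathcal S$, of a start, and of a 0/1 function $d$. By Hoeffding's inequality, the samples estimate
$$\mathbb E_v\big[\mathbf 1[X\text{ is not }r'\text{-covered by }\mathcal S]\,d(e)\big]$$
within $\nu/2$ for all these choices and for $r'\in\{r,r(J+1)\}$. By convexity, the same holds for every $d$ with values in $[0,1]$.

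For (a), take the sets of Lemma 3. Let $x$ indicate these sets, $z$ the covered samples, and $\xi$ their partitions. Universality gives $\mathrm{cost}(y)\le(J+1)\rho|\sigma|$, and Lemma 3 bounds the loss.

For (b), choose $\theta$ uniformly in $(0,1]$, put $S_j=\{u:x_{j,u}\ge\theta/(J+1)\}$, and output $\sigma(\mathcal S)$. Its expected length is at most $r(J+1)^2g^2\,\mathrm{cost}(y)$.

Suppose $z_X\ge\theta$. Each index lies in at most $J+1$ dyadic intervals, so the intervals with $\xi_{X,I}\ge z_X/(J+1)$ cover all indices. There are at most $r(J+1)$ of them, and the maximal ones show that $X$ is $r(J+1)$-covered. Since $\Pr[z_X<\theta]=1-z_X$, Lemma 4 bounds the loss. □

### 5.2 Dense Chains

Let $M\ge g$ and $k\ge2$ be polylogarithmic in $N$. They are chosen in Section 5.4. Put $\eta=M^{-6}$.

#### 5.2.1 Blocks

Let $R$ be a chain on a set $H$, and let $\tau\ge1$. After each request, toss a coin that produces a *tick* with probability $1/\tau$. The ticks divide the session into *blocks*.

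The first block $\beta$ is a session of the chain $R'=(1-1/\tau)R$, which has horizon at most $\tau$. We mark $\beta$ with the request $e$ that follows it, and put $e=\dagger$ if there is none. For $v,w\in H$, let $K(v,w)=\Pr_v[e=w]$. The norm $\|\cdot\|$ is the maximum norm on $H$.

**Definition 2.** The chain $R$ is *dense at scale $\tau$* if there is a function $\Lambda\ge0$ on $H$ such that
$$\sum_w\Lambda(w)\le2k\qquad\text{and}\qquad\sum_w\big(K(v,w)-\Lambda(w)\big)^+\le\eta\quad\text{for all }v .$$

For the rest of Section 5.2, $R$ is dense at scale $\tau$, has horizon at most $M\tau$, and $\Lambda$ is known. We are given $\rho$-universal words for $R'$ and for $R'_0,\dots,R'_{\lceil\log\tau\rceil}$. Lemma 1 is applied to $R'$ with the marks $e$, so losses refer to a single block.

**Lemma 5.** *Let $f(\dagger)=0$, and let $\mathcal E$ be the event that $\beta$ is a subsequence of none of a given finite family of words. Then $|\mathbb E_v[\mathbf 1_{\mathcal E}f(e)]|\le\|Kf\|$.*

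*Proof.* Stop at the first request $u$ at which the prefix of $\beta$ is a subsequence of none of the words. Given the past, the conditional expectation of $f(e)$ is $Kf(u)$. □

**Lemma 6.** *One can list a set $\mathcal N$ of at most $(2n+1)^{2k/\eta^2}$ functions $H\to[0,1]$ such that every $F:H\to[0,1]$ satisfies $\|K(F-G)\|\le2\eta$ for some $G\in\mathcal N$.*

*Proof.* Use the inner product weighted by $\Lambda$. Put $f_v=\min(K(v,\cdot),\Lambda)/\Lambda$, with $0/0=0$. Then $\langle f_v,f_v\rangle\le1$, and $\langle f_v,F-G\rangle$ is within $\eta$ of $K(F-G)(v)$.

Start from $G=0$. While $|\langle f_v,F-G\rangle|>\eta$ for some $v$, add $\pm\eta f_v$ to $G$ with the matching sign and clip to $[0,1]$. Each step decreases $\langle F-G,F-G\rangle$ by at least $\eta^2$, and its initial value is at most $2k$. Let $\mathcal N$ contain all functions reachable in at most $2k/\eta^2$ such steps, with arbitrary items and signs. □

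#### 5.2.2 Candidate Words

A word $\sigma'$ *handles* $v$ if $\sum_wK(v,w)\,\mathrm{fail}_R(\sigma',w)\le8\delta$. In other words, it reliably serves what remains of the session after the first block.

**Lemma 7.** *In time $2^{(gk/\eta)^{O(1)}}$, up to polynomial factors, one can list a set of candidate words with the following property. For every word $\sigma$ there is a random candidate $\sigma'$ with $\mathbb E|\sigma'|\le g^{O(1)}\rho|\sigma|$ that handles each $v\in\mathrm{safe}_R(\sigma)$ with probability at least $3/4$.*

*Proof.* **The list.** Take any $d\in\mathcal N$, extended by $d(\dagger)\in\{0,1\}$, and any $G\in\mathcal N$. Solve the following linear program in $y\in\mathcal P$ and $h\in\mathbb R^H$:
$$\min\ \mathrm{cost}(y)\quad\text{s.t.}\quad\mathrm{loss}(y,d)\le h,\qquad\|K(h-G)\|\le5\eta. \tag{1}$$
If it is feasible, put the support of $\sigma_y$ in a library. Let $m=2^p$ be the least power of two with $m\ge4k/\eta+2$, and note that $p\le g$. The candidates are all concatenations of $m-1$ library words.

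**Cutting $\sigma$.** Let $B=|\sigma|$. For $0\le t\le B$, put $\Phi_t(v)=\mathrm{fail}_R(\sigma(t,B],v)$ and $\Phi_t(\dagger)=0$. Put $\Phi_{B+1}\equiv1$, also at $\dagger$. These functions are nondecreasing in $t$.

Let $c(t)$ be the position at which the greedy embedding of $\beta$ after position $t$ ends, or $B+1$ if it fails. By the Markov property,
$$\Phi_t(v)=\mathbb E_v\,\Phi_{c(t)}(e). \tag{2}$$

Start at $t=0$. Move to the largest $t'\le B$ with $\sum_w\Lambda(w)(\Phi_{t'}(w)-\Phi_t(w))\le\eta$, then move to $t'+1$, and repeat until $B+1$ is reached. Each pair of moves except the last increases $\sum_w\Lambda(w)\Phi_t(w)$ by more than $\eta$. After repeating the initial point if necessary, we have positions $0=t_0\le\dots\le t_m=B+1$.

Write $F_i=\Phi_{t_i}$. For each $i<m$, either $t_{i+1}=t_i+1$, or else $t_{i+1}\le B$ and $\|K(F_{i+1}-F_i)\|\le2\eta$.

For $0<a<m$, let $2^j$ be the largest power of two dividing $a$, and put $a^\pm=a\pm2^j$. Define
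$$W_a=\sigma(t_{a^-},\,t_{a^+}-1],\qquad D_a=F_{a^+}-F_a\ge0,\qquad \ell_a=\mathrm{loss}(W_a,D_a).$$
Segments with the same $j$ are disjoint, so $\sum_a|W_a|\le pB$.

The sequence $i+1,(i+1)^+,((i+1)^+)^+,\dots$ reaches $m$. Let $\mathcal O(i)$ consist of its terms below $m$. There are at most $p$ of them, and each $a\in\mathcal O(i)$ has $a^-\le i$. We claim that
$$\mathbb E_vF_{i+1}(e)+\sum_{a\in\mathcal O(i)}\ell_a(v)\le F_i(v)+2\eta. \tag{3}$$

To see this, let $c=c(t_i)$. If $a\in\mathcal O(i)$ and $\beta\not\preceq W_a$, then $c\ge t_{a^+}$. The differences $D_a$ telescope, so the left side of (3) is at most $\mathbb E_v\Phi_{\max(c,t_{i+1})}(e)$. If $t_{i+1}=t_i+1$, the maximum equals $c$. Otherwise the expectation is at most $\mathbb E_v\Phi_c(e)+K(F_{i+1}-F_i)(v)$. In both cases (2) gives (3).

**Replacing the segments.** For each $a$, choose $d,G\in\mathcal N$ that approximate $D_a$ and $\ell_a$ as in Lemma 6, and set $d(\dagger)=D_a(\dagger)$. By Lemma 5, replacing $D_a$ by $d$ changes the loss of any word by at most $2\eta$.

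Hence (1) is feasible, using $h=\ell_a+3\eta$ and the point that Lemma 1(a) gives for $W_a$. Let $(y_a,h_a)$ be the optimum found by the algorithm, and let $\sigma_a$ be a rounding of $y_a$. Then
$$\mathbb E|\sigma_a|\le g^{O(1)}\rho|W_a|,\qquad \mathbb E\,\mathrm{loss}(\sigma_a,D_a)\le h_a+3\eta,\qquad\|K(h_a-\ell_a)\|\le7\eta. \tag{4}$$
Round independently, and let $\sigma'=\sigma_1\cdots\sigma_{m-1}$. Its expected length is as claimed.

**The failure probability.** Consider the following client. At stage $i$ it serves its next block by the first word $\sigma_a$ with $a\in\mathcal O(i)$ that contains the block, and moves to stage $a$. If there is no such word, it moves to stage $m$ and fails. Denote the new stage by $a(\beta)$.

Let $F'_i(v)$ be the probability of failure from stage $i$ and request $v$, over both the session and the roundings. Put $F'_m\equiv1$, and $F'_i(\dagger)=0$ for $i<m$. The words after $\sigma_a$ are independent of the decision to move to stage $a$. Therefore $F'_i(v)=\mathbb E_vF'_{a(\beta)}(e)$.

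Define $\Delta_i=\sum_{a\in\mathcal O(i)}(h_a-\ell_a)$ on $H$, with $\Delta_i(\dagger)=0$ and $\Delta_m=0$. By (4), $\|K\Delta_i\|\le7p\eta$.

We have $F_{a(\beta)}=F_{i+1}+\sum_{a\in\mathcal O(i)}\mathbf 1[a(\beta)>a]D_a$, and $a(\beta)>a$ implies $\beta\not\preceq\sigma_a$. So (3) and (4) give
$$\mathbb E_vF_{a(\beta)}(e)\le F_i(v)+\Delta_i(v)+(3p+2)\eta .$$
Likewise $\Delta_{a(\beta)}=\Delta_{i+1}+\sum_{a\in\mathcal O(i)}\mathbf 1[a(\beta)>a](\Delta_{a^+}-\Delta_a)$. For fixed roundings, Lemma 5 applies to every term, and so
$$\mathbb E_v\Delta_{a(\beta)}(e)\le7p(2p+1)\eta .$$
Adding the two bounds,
$$\mathbb E_v\big[(F_{a(\beta)}+\Delta_{a(\beta)})(e)\big]\le F_i(v)+\Delta_i(v)+\eta',\qquad\eta'=O(g^2\eta).$$

Let $b(v)\le M+1$ be the expected number of blocks from $v$. With $b(\dagger)=0$ we have $b(v)=1+\mathbb E_vb(e)$. Downward induction on $i$ now gives $F'_i\le F_i+\Delta_i+\eta'b$. Since $KF_0\le F_0$ by (2),
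$$KF'_0\le F_0+7p\eta+(M+1)\eta'\le F_0+\delta .$$
For $v\in\mathrm{safe}_R(\sigma)$ the right side is at most $2\delta$. Markov's inequality completes the proof. □

#### 5.2.3 From Candidates to a Universal Word

**Lemma 8.** *Within the time bound of Lemma 7, one can compute a $g^{O(1)}\rho$-universal word for $R$.*

*Proof.* Let $\omega_0$ be the $g$-th power of the round robin word. Given a nonempty word $\omega_t$, start with $U_t=\emptyset$ and with $\omega_{t+1}$ empty. Repeat the following step as long as possible. Find a candidate $\sigma'$ such that more than $2|\sigma'|$ letters of $\omega_t$ lie outside $U_t$ and are handled by $\sigma'$. Append $\sigma'$ to $\omega_{t+1}$, and add all items it handles to $U_t$.

We have $|\omega_{t+1}|\le|\omega_t|/2$, so $\omega_T$ is empty for some first $T\le2g$. Let $\pi'$ be the given universal word for $R'$. Output
$$\pi=\prod_{t=0}^{T-1}\Big(\omega_t|_{H\setminus U_t}\cdot(\pi')^g\Big).$$

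To prove completeness, let the client follow the restriction of $\omega_t$ until its first request in $U_t$. It serves the block beginning there by $(\pi')^g$, and then continues with $\omega_{t+1}$. This works provided that three kinds of event hold:

- The session is a subsequence of $\omega_0$.
- Each such block is a subsequence of $(\pi')^g$.
- The rest of the session after that block is a subsequence of $\omega_{t+1}$.

Each of these at most $2T+1$ events fails with probability at most $8\delta$. The total is below $1/2$.

Now fix $\sigma$. Apply the stopping condition for $U_t$ to the random candidate of Lemma 7 and take expectations:
$$\tfrac34\,|\omega_t|_{\mathrm{safe}_R(\sigma)\setminus U_t}\le2\,\mathbb E|\sigma'|\le g^{O(1)}\rho|\sigma| .$$
Also $\mathrm{safe}_R(\sigma)\subseteq\mathrm{safe}_{R'}(\sigma)$, so $|\pi'|_{\mathrm{safe}_R(\sigma)}\le\rho|\sigma|$. Summing over $t$ proves the lemma. □

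### 5.3 Splitting a Chain

Let $Q$ be an arbitrary chain on a set $V$ of $n'$ items, with horizon at most $L'\ge3M^7$. Put
$$\tau=L'/M,\qquad\alpha=\eta/3,\qquad\tau_0=\alpha\tau\ge1 .$$
Divide sessions of $Q$ into blocks using ticks of probability $1/\tau_0$. Let $p_v$ be the distribution on $V\cup\{\dagger\}$ of the mark of the first block from $v$. Define
$$\lambda=\frac k{n'}\sum_vp_v,\qquad s(v)=\sum_w\big(p_v(w)-\lambda(w)\big)^+,$$
$$H^-=\{v:s(v)\le\alpha\},\qquad H=\{v:s(v)\le2\alpha\}.$$

An *excursion* begins at a request outside $H$ that is not part of an earlier excursion. It lasts until just before the next request in $H^-$, or until the session ends. Deleting all excursions leaves a session of a chain $R$ on $H$, whose horizon is at most $L'$.

#### 5.3.1 Pieces and Small Sets

Divide each block greedily, from left to right, into *pieces*. The requests $x$ of a piece must satisfy $\sum_w\min_xp_x(w)\ge1-\alpha/2$.

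**Lemma 9.** *From any start, the expected number of pieces is at most an integer $r_0=M^{O(1)}$.*

*Proof.* Start the clock at the beginning of a piece. Let $Y_t$ be the conditional distribution of the mark of the current block. It equals $p_x$ at a request $x$, and becomes a point mass when the block ends. It is a martingale. Let $T$ be the time at which the next piece of this block begins or the block ends.

The function $\psi(x)=x\ln x-x+1$ is convex and nonnegative, and $\psi(x)\ge(1-x)^2/2$ on $[0,1]$. For $Y_0(w)>0$, Doob's inequality gives
$$\Pr\Big[\min_{t\le T}Y_t(w)\le(1-\alpha/4)Y_0(w)\Big]\le32\alpha^{-2}\,\mathbb E\,\psi\big(Y_T(w)/Y_0(w)\big).$$
If a new piece begins in the same block, the values $w$ for which this event occurs have $Y_0$-mass at least $\alpha/4$. Moreover,
$$\sum_wY_0(w)\,\mathbb E\,\psi\big(Y_T(w)/Y_0(w)\big)=\mathrm{Ent}(Y_0)-\mathbb E\,\mathrm{Ent}(Y_T),$$
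where $\mathrm{Ent}$ is entropy in natural units.

So a new piece begins with probability at most $128\alpha^{-3}$ times the expected drop in entropy. The drops telescope over the block. Hence a block has at most $1+128\alpha^{-3}\ln(n+1)$ pieces in expectation. The expected number of blocks is at most $1+M/\alpha$. □

Within a piece, $s$ varies by at most $\alpha/2$. Different excursions therefore begin in different pieces, and the expected number of excursions is at most $r_0$.

Let $\kappa=\lceil g^4/\alpha\rceil$. For each $w\in V\cup\{\dagger\}$, draw $\kappa$ independent uniform numbers $\theta\in(0,1]$. For each draw with $\theta>\lambda(w)$, call
$$\{v:p_v(w)\ge\theta\}$$
a *small set*. It has fewer than $n'/k$ items. Except with probability $2^{-g^3}$, the following two properties hold.

- **(S1)** Every item lies in at most $6\kappa$ small sets.
- **(S2)** From any start, with probability at least $0.99$, every piece that meets an excursion lies in a small set.

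Property (S1) is a Chernoff bound, since the mean is at most $\kappa$. For (S2), note that a piece meeting an excursion contains a request with $s>\alpha$. Its vector $q=\min_xp_x$ thus satisfies $\sum_w(q(w)-\lambda(w))^+>\alpha/2$. The piece lies in a small set as soon as some draw for some $w$ falls in $(\lambda(w),q(w)]$. This fails with probability at most $\exp(-\kappa\alpha/2)$. Lemma 9, Markov's inequality and a union bound over starts give (S2).

**Lemma 10.** *The chain $R$ is dense at scale $\tau$.*

*Proof.* Start at $v\in H$. Use $\tau_0$-ticks at all requests, and independent $\tau$-ticks at the requests that are not deleted. The probability of a $\tau$-tick during the first $\tau_0$-block is at most $\tau_0/\tau=\alpha$.

Suppose there is no such tick, and let $w\in V$ be the request following the $\tau_0$-block. The conditional distribution of the mark of the first $R$-block depends only on $w$ and on whether $w$ is deleted. Denote its restriction to $H$ by $K^1_w$ in the deleted case and by $K^0_w$ otherwise, using zero for an impossible case.

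Apart from a measure of mass at most $\alpha$, the row $K(v,\cdot)$ equals $\sum_w(a_wK^0_w+b_wK^1_w)$, where $a_w,b_w\ge0$ and $a_w+b_w\le p_v(w)$. Take $\Lambda=\sum_{w\in V}\lambda(w)(K_w^0+K_w^1)$. Its mass is at most $2k$, and the excess of $K(v,\cdot)$ over it is at most $\alpha+s(v)\le\eta$. □

#### 5.3.2 Reinserting the Excursions

**Lemma 11.** *Suppose we are given a $\rho_1$-universal word $\pi_R$ for $R$, of length $N^{O(1)}$, and a $\rho_2$-universal word $\pi_S$ for $Q[S]$ for every small set $S$. Then one can compute a $(5\rho_1+M^{O(1)}\rho_2)$-universal word for $Q$ in polynomial time.*

*Proof.* Put
$$\omega=\Big(\prod_S\pi_S^{g^2}\Big)^{100r_0}.$$
Except with negligible probability, every segment of the session that lies in a small set $S$ is a subsequence of $\pi_S^{g^2}$. This follows from a union bound over $S$ and the starting index. With probability at least $0.99$ there are at most $100r_0$ pieces. Together with (S2), these facts show that with probability at least $0.95$ every excursion is a subsequence of $\omega$.

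Let $\gamma=\pi_R^5$, $B=|\gamma|$ and $b=\lceil\log(B+1)\rceil=O(g)$. The *deadline* of an excursion is the largest $t\in\{0,\dots,B\}$ such that the undeleted requests after the excursion form a subsequence of $\gamma(t,B]$. It is $-\infty$ if there is no such $t$.

Here we use the dyadic intervals $I$ of $\{0,\dots,2^b-1\}$, numbered from zero. Let $\phi_u(I)$ be the probability that the deadline lies in $I$, given that an excursion is currently at $u$. It can be computed by linear algebra and dynamic programming. Put $\zeta=1/(10r_0(b+1))$.

For each $I$ with $\min I\le B$, insert the word
$$\omega|_{\{u\,:\,\phi_u(I)\ge\zeta\}}$$
into $\gamma$ just after its first $\min I$ letters. Call the result $\pi$. Intervals of equal length are disjoint, so each item belongs to at most $(b+1)/\zeta$ of these sets.

**Completeness.** The client serves undeleted requests greedily from $\gamma$. Suppose an excursion begins when $i$ letters of $\gamma$ have passed. Partition $\{i,\dots,2^b-1\}$ into at most $b+1$ dyadic intervals. The client uses the first of them whose inserted word contains the excursion, and fails if there is none. In particular, $i$ depends only on the past.

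Call the excursion *bad* if, for one of these intervals $I$, its deadline lies in $I$ and one of its requests $u$ has $\phi_u(I)<\zeta$. Stopping at the first such request shows that this has conditional probability at most $\zeta$ for each $I$. Hence some excursion is bad with probability at most $r_0(b+1)\zeta=1/10$.

Suppose that no excursion is bad, that all excursions are subsequences of $\omega$, and that the undeleted requests form a subsequence of $\gamma$. By induction, each excursion begins at a position no later than its deadline. The interval containing that deadline serves it, so the client also resumes no later than the deadline. The session is therefore served. The failure probability is at most $0.1+0.05+1/32<1/2$.

**Universality.** For every word $\sigma$,
$$\mathrm{safe}_Q(\sigma)\cap H\subseteq\mathrm{safe}_R(\sigma),\qquad\mathrm{safe}_Q(\sigma)\cap S\subseteq\mathrm{safe}_{Q[S]}(\sigma|_S).$$
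By (S1), $\sum_S|\sigma|_S\le6\kappa|\sigma|$. Therefore
$$|\pi|_{\mathrm{safe}_Q(\sigma)}\le\Big(5\rho_1+\frac{b+1}{\zeta}\cdot100r_0g^2\cdot6\kappa\,\rho_2\Big)|\sigma| .\qquad\square$$

### 5.4 An Algorithm for Universal Words

**UNIVERSAL$(Q,L')$**

1. If $L'<3M^7$, return the round robin word.
2. Compute $R$ and the small sets as in Section 5.3, with $\tau=L'/M$.
3. Call UNIVERSAL$(Q[S],L')$ for every nonempty small set $S$.
4. Call UNIVERSAL with horizon $\tau$ on $R'$ and on $R'_0,\dots,R'_{\lceil\log\tau\rceil}$. Obtain $\pi_R$ from Lemma 8. If $H$ is empty, let $\pi_R$ be empty instead.
5. Return the word of Lemma 11.

**Theorem 12.** *For every fixed $\varepsilon\in(0,1)$ and suitable $M$ and $k$, UNIVERSAL returns an $O(N^\varepsilon)$-universal word with high probability. Its running time is $2^{(\log N)^{O(1/\varepsilon^2)}}$ times a polynomial in the input length.*

*Proof.* Let $\rho(n',L')$ be the guarantee for chains with at most $n'$ items and horizon at most $L'$. Step 1 gives $\rho\le6M^7$. Otherwise, Lemmas 8, 10 and 11 give an absolute constant $c\ge1$ with
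$$\rho(n',L')\le g^c\rho(n',L'/M)+M^c\rho(n'/k,L').$$
The last term is absent when $n'<k$. Choose
$$M=\lceil(2g^c)^{1/\varepsilon}\rceil,\qquad k=\lceil(2M^c)^{1/\varepsilon}\rceil .$$
Induction gives $\rho(n',L')\le6M^7(n'L')^\varepsilon$. In particular, all returned words have length $N^{O(1)}$, as Lemma 11 requires. Replacing $\varepsilon$ by $\varepsilon/2$ absorbs the factor $6M^7$.

The recursion has depth at most $g$. By (S1), the total number of items grows by a factor of at most $M^{O(1)}$ per level. There are thus at most $2^{g^2}$ calls, each of which errs with probability $O(2^{-g^3})$. Bit lengths grow by a factor of $N^{O(1)}$ per level. Finally, $gk/\eta=g^{O(1/\varepsilon^2)}$, which bounds the enumeration in Lemma 7. □

Theorems 2 and 12, applied with $\varepsilon/2$, yield the main result.

**Theorem 13.** *For every fixed $\varepsilon\in(0,1)$, DB on $n$ items with horizon at most $L$ has a randomized $O(N^\varepsilon)$-approximation algorithm, where $N=nL$. Its running time is $2^{(\log N)^{O(1/\varepsilon^2)}}$ times a polynomial in the input length.*

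## 6 Hardness of Approximation

We use the following result of Håstad [9]. Given a graph $G$ on $n_0$ vertices, it is NP-hard to distinguish between a minimum vertex cover of size at most $0.76n_0$ (the YES case) and one of size at least $0.87n_0$ (the NO case).

Let $Z=(Q,\mu)$ be an instance.

- $Z$ is *$(\ell,\theta)$-easy* if some word of length at most $\ell$ fails with probability at most $\theta$ from every item.
- $Z$ is *$(\ell,\theta)$-hard* if every word of length less than $\ell$ contains the session from $\mu$ with probability at most $\theta$.

Fix $\theta=1/1000$ and $m=1/\theta$. A *series* consists of disjoint copies of an instance, which the client traverses one after another.

Repeating a word reduces its error, but costs a factor larger than the gap we wish to amplify. The next lemma reduces the error while scaling easy and hard instances almost equally.

**Lemma 14.** *Let $0<\theta'<\theta$, $c_1=\lceil\theta'^{-3/\theta}\rceil$ and $a=c_1m\ln c_1$. Form a loop from $Z$: whenever a session ends, restart it from $\mu$ with probability $1-1/m$. Let $Z'$ be a series of $c_1$ such loops.*

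*If $Z$ is $(\ell,\theta)$-easy, then $Z'$ is $((1+4\theta)a\ell,\theta')$-easy. If $Z$ is $(\ell,\theta)$-hard, then $Z'$ is $((1-\theta)^4a\ell,\theta')$-hard.*

*Proof.* In the easy case, one pass of the good word finishes a loop with probability at least $(1-\theta)/m$, from any item. Give each loop $\lceil(1+3\theta)m\ln c_1\rceil$ passes. Each loop then fails with probability at most $c_1^{-1-\theta}$, and the series fails with probability at most $c_1^{-\theta}\le\theta'$.

In the hard case, consider a word with $t$ letters. Run independent sessions of $Z$ through it, one after another, and let $C$ be the number completed. Given the past, each of the $C+1$ attempts takes at least $\ell$ letters or remains unfinished, with probability at least $1-\theta$. At most $t/\ell+1$ attempts can do so. Hence $(1-\theta)\,\mathbb E[C+1]\le t/\ell+1$. By Jensen's inequality, the loop fails with probability
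$$\mathbb E(1-1/m)^C\ge\exp\Big(-\frac{t/\ell+1}{m(1-\theta)^2}\Big).$$
For $t\le(1-\theta)^3m\ell\ln c_1$, this is at least $c_1^{\theta-1}/2$.

A word shorter than $(1-\theta)^4a\ell$ gives at most that many letters to each of at least $\theta c_1$ loops. The loops are independent, so the word succeeds with probability at most $\exp(-\theta c_1^\theta/2)\le\theta'$. □

**Lemma 15.** *From $G$ and $Z$ one can construct an instance $Z^+$ and a number $A$, which depends only on $n_0$, with the following properties.*

- *In the YES case, if $Z$ is $(\ell,\theta)$-easy, then $Z^+$ is $(A\ell,\theta)$-easy.*
- *In the NO case, if $Z$ is $(\ell,\theta)$-hard, then $Z^+$ is $(1.05A\ell,\theta)$-hard.*

*The number of items and the horizon grow by a factor of $n_0^{O(1)}$.*

*Proof.* Put $q=\theta^3/(24n_0^2)$, and apply Lemma 14 with $\theta'=q^2$. Let $\ell'$ be the length bound it gives in the case at hand.

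Build a gadget with one copy of $Z'$ for each vertex of $G$. The client starts in a uniformly random copy. After finishing the copy of $u$, it continues with probability $q$ in the copy of a uniformly random neighbor of $u$, if there is one. Otherwise it leaves.

In the YES case, broadcast the good words for the vertices of a small cover, then those for the other vertices, and then those for the cover again. This word has length at most $1.76n_0\ell'$. It accommodates any two adjacent copies in either order. From any item it therefore fails with probability at most $q^2+2\theta'=3q^2$.

In the NO case, suppose that a word fails with probability less than $q/(4n_0^2)$. For each vertex $u$, let $t_u$ be the length of the shortest prefix that contains the session of copy $u$ with probability at least $1/2$. Such a prefix exists, since otherwise the failure probability exceeds $1/(2n_0)$. By hardness, it contains at least $\ell'$ letters of copy $u$.

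Consider an edge $uv$ with $t_v\le t_u$. With probability at least $q/n_0^2$, the client begins with copy $u$ followed by copy $v$. Given this, it fails to finish copy $u$ before position $t_u$ with probability at least $1/2$. So at least $\ell'$ letters of copy $v$ must occur after position $t_u$, or else the failure probability would be at least $q/(4n_0^2)$. Thus copy $v$ has at least $2\ell'$ letters in total. The vertices with at least $2\ell'$ letters form a vertex cover, and so the word has length at least $1.87n_0\ell'$.

Let $Z^+$ be a series of $c_2=\lceil4n_0^2/(\theta^2q)\rceil$ gadgets. In the YES case, its error is at most $3q^2c_2\le\theta$. In the NO case, a word shorter than $(1-\theta)c_2\cdot1.87n_0\ell'$ gives fewer than $1.87n_0\ell'$ letters to at least $\theta c_2$ gadgets. It succeeds with probability at most $\exp(-\theta c_2q/(4n_0^2))\le\theta$.

Take $A=1.76(1+4\theta)\,a\,c_2n_0$. The lemma follows from $1.87(1-\theta)^5\ge1.05\cdot1.76(1+4\theta)$. □

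**Theorem 16.** *The following statements hold even when $L\le n^{O(1)}$ and $Q$ has zero diagonal.*

1. *It is NP-hard to approximate DB within any constant factor.*
2. *Fix $\varepsilon>0$. Unless NP has randomized quasi-polynomial time algorithms, no randomized quasi-polynomial time algorithm approximates DB within $2^{\log^{1-\varepsilon}N}$.*
3. *Unless $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{BPTIME}(2^{n^\gamma})$, no such algorithm achieves a factor of $N^{o(1/\log\log N)}$.*

*Proof.* Start with the instance whose session is a fixed word of two distinct items. It is both $(2,0)$-easy and $(2,0)$-hard. Apply Lemma 15 $D$ times. The result has $n=n_0^{\Theta(D)}$ items and horizon $n_0^{O(D)}$. No item that starts a session of the input to a round can also end one, so the construction creates no diagonal entries.

Put $\ell=2A^D$. In the YES case, repeating the good word gives a schedule of cost at most $\ell+\ell/(1-\theta)\le3\ell$. In the NO case, every schedule costs at least $(1-\theta)1.05^D\ell$. The cost of a given schedule can be computed by solving a linear system, so an approximation factor below $1.05^D/4$ distinguishes the cases.

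For the three statements, take $D$ to be, respectively, a large constant, $(\log n_0)^{C}$ with $C$ large, and $n_0^{\gamma}$ with $\gamma>0$ small. □

We close with the application to linear systems. Consider $x=Qx+b$, where $Q$ is nonnegative with row sums at most 1 and $\|(I-Q)^{-1}\|_\infty\le L$. An *update* of coordinate $v$ replaces $x_v$ by $(Qx+b)_v$. When $Q$ has zero diagonal, this is a Gauss–Seidel step. Coordinates may be updated in any order and any number of times.

**Corollary 17.** *Consider the problem of finding a shortest fixed sequence of updates that at least halves the $\ell_\infty$ error from every initial vector. With $N=nL$, it has the approximation algorithm of Theorem 13 and the hardness bounds of Theorem 16.*

*Proof.* The condition on $(I-Q)^{-1}$ says that $Q$ has horizon at most $L$. Updating $v$ multiplies the error by the matrix $E_v$, obtained from the identity by replacing row $v$ with row $v$ of $Q$.

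For $\sigma=v_1\cdots v_B$, the $(v,w)$ entry of $E_{v_1}\cdots E_{v_B}$ is the probability that a client starting at $v$ is waiting for $w$ when $\sigma$ ends. The $\ell_\infty$ operator norm of this product is therefore $\max_v\mathrm{fail}_Q(\sigma,v)$. So the feasible update sequences are exactly the reversals of complete words.

If $\sigma$ is complete, every item is safe for $\sigma^g$. A $\rho$-universal word thus has length at most $\rho g|\sigma|$, and Theorem 12 gives the upper bound. In the instances of Theorem 16, the shortest complete word has length at most $\ell$ in the YES case and at least $1.05^D\ell$ in the NO case. □
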